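\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\RP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{\bf A sharp curvature threshold for dimension-free classification with deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The margin condition can remove the input dimension $d$ from the exponent of the convergence rate for a smooth decision boundary, but the required sample size stays exponential in $d$. We determine which bounds on sums of curvatures remove the dimension altogether. Let the inputs have an arbitrary distribution on the unit ball. Suppose that at every point of the boundary, inside or outside the ball, the $m$ largest curvatures sum to at most $\Lambda(m)$. The curved directions may change from point to point. We prove that the sample size $N$ needed at margin $\xi$ obeys
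$$\int_1^N\frac{dm}{m\,\Lambda(m\wedge d)}\asymp\frac1\xi$$
with universal constants, until $N$ reaches $e^{cd}$. A ReLU network learned with the hinge loss attains this bound. Consequently, the sample size is bounded in $d$ at every margin if $\int_1^\infty dm/(m\Lambda(m))=\infty$, and is superpolynomial in $d$ at every small margin otherwise. When the individual curvatures decay, we show that a deep network needs only $(k/\xi)^{O(k)}$ observations, where $k$ is the effective number of curvatures at scale $\xi$. This yields fast rates in which neither the exponent nor the constant depends on $d$.

\noindent Keywords: Classification, Curse of dimensionality, Curvature, Deep neural network, Margin condition
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) learn to classify images from samples far too small to fill the input space. Kim, Ohn and Kim \cite{KOK} proposed the margin condition as a partial explanation. Suppose that the decision boundary is $\alpha$-H\"older smooth, the noise exponent is $q$, and the inputs within distance $\epsilon$ of the boundary have probability $O(\epsilon^\gamma)$. Their DNN classifier then has excess risk of order
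\begin{equation}\label{eq:kok}
\left(\frac{\log^3n}{n}\right)^{\frac{q+1}{q+2+(d-1)(q+1)/(\alpha\gamma)}},
\end{equation}
and $d$ leaves the exponent as $\gamma\to\infty$. However, $d$ does not leave the constant. As Section \ref{sec:nec} shows, this model requires $2^{d-2}$ observations even when the labels are noiseless and the classes are a fixed distance apart. The question behind \eqref{eq:kok} therefore remains: for which smooth boundaries does a margin make the dimension irrelevant?

Later studies sharpened the exponent in fixed dimension \cite{HLSC,GP2}, or avoided the dimension by assuming a special representation. Examples are a compositional structure \cite{ZSZ}, a Barron boundary \cite{GP1}, low-dimensional inputs \cite{HS}, and a classifier that depends on a few fixed linear forms \cite{AV,CKKMS}. Small surface area also helps when the inputs are Gaussian \cite{KOS}. In contrast, ordinary derivative bounds are known to leave the curse of dimensionality in place for numerical integration \cite{HNUW}.

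In this paper, we assume only a pointwise bound on the curvature spectrum. The motivation is the observation in \cite{FMFS} that decision boundaries learned from images are strongly curved in only a few directions. We consider two cases.

In the first case, the sum of the $m$ largest curvatures is at most $\Lambda(m)$. For every concave $\Lambda$, Theorems \ref{th:upper} and \ref{th:law} determine the sample complexity as a function of the dimension and the margin, up to a universal factor in the margin, throughout the range below $e^{cd}$. An integral test then decides whether the dimension matters. It does not matter for $\Lambda(m)\asymp\log m$, although the total curvature is unbounded. For $\Lambda(m)\asymp\log^{1.01}m$, no sample size polynomial in $d$ suffices.

In the second case, the $j$th curvature is at most $\kappa_j$. Theorem \ref{th:deep} shows that a DNN then behaves, constants included, as if the dimension were the number of non-negligible curvatures. The Hessian may have full rank everywhere. Models that are linear in a fixed set of features cannot match the size of this network.

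The closest earlier idea comes from circuit complexity. Gopalan et al.\ \cite{GNSTW} showed that a Boolean function of low sensitivity is stable under noise at every point, and can be recovered from its values on sparse vectors by repeated majority votes. Our proof of Theorem \ref{th:deep} follows their plan of recovery. It replaces the vote by a topological median, which is related to the asymptotic mean value formula for Hessian eigenvalues in \cite{BR}. We also use Gaussian smoothing as in \cite{CKKMS} and random features as in \cite{RR}. To our knowledge, the integral law, the multiscale argument behind it (Lemma \ref{lem:rad}), and the dimension-free mean value property (Lemma \ref{lem:mean}) are new.

Section 2 sets up the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The singular values of a matrix $H$ are $s_1(H)\ge s_2(H)\ge\cdots$, and $\|H\|_*$ is their sum. We let $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c$ and $C$ denote positive \emph{universal} constants whose values may change between occurrences. In particular, they never depend on $d$.

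\section{Estimation of the classifier with DNNs}

Let $\cX=\{x\in\R^d:\|x\|\le1\}$ with $d\ge2$. We observe $n\ge3$ independent copies $(x_i,y_i)$ of $(X,Y)\in\cX\times\{-1,1\}$. Let $P_X$ be the law of $X$, let $\eta(x)=\Pr(Y=1|X=x)$, and let $C^*$ be the Bayes classifier. The excess misclassification risk of $\sign f$ is denoted by $\cE(f,C^*)$. We use the Tsybakov noise condition in the following form.
\begin{itemize}
\item[(N)] There are $C_0\ge1$ and $q\in[0,\infty]$ with $\Pr(|2\eta(X)-1|<t)\le(C_0t)^q$ for all $t>0$. For $q=\infty$, this means $|2\eta(X)-1|\ge1/C_0$ almost surely.
\end{itemize}
The symbol $C_*$ denotes a constant depending only on $q$ and $C_0$.

We assume that $C^*=\sign g$ for some $g$ in
$$\cG_d=\{g\in C^2(\R^d):|g(0)|\le1,\ \|\nabla g(x)\|\le1\text{ for all }x\in\R^d\}.$$
The main example is a horizon boundary as in \cite{KOK}, for which
\begin{equation}\label{eq:hor}
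g(x)=\{x_d-b(x_1,\dots,x_{d-1})\}/2,\qquad\|\nabla b\|\le1.
\end{equation}
Here $|g(x)|$ is within a factor of two of the distance to the boundary. The singular values of $\nabla^2g$ are within constant factors of the absolute principal curvatures. Thus the margin condition of \cite{KOK} takes the form
\begin{itemize}
\item[(M)] $P_X(|g|\le\xi)\le C_1\xi^\gamma$ for all $\xi\in(0,1/2]$.
\end{itemize}
All of our lower bounds use boundaries of the form \eqref{eq:hor}.

For $\cG\subset\cG_d$, the \emph{sample complexity} $n^*(\cG,\xi)$ is the least positive sample size at which some, possibly randomized, learner has expected error at most $1/5$ whenever $g\in\cG$, $Y=\sign g(X)$ and $|g(X)|>\xi$ almost surely. We say that $\cG$ \emph{shatters} $N$ points with margin $\xi$ if every labeling of them is realized by some $g\in\cG$ with $|g|>\xi$ at all $N$ points. In that case
\begin{equation}\label{eq:shatter}
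n^*(\cG,\xi)>N/2.
\end{equation}
Indeed, with uniform inputs and a random labeling, $N/2$ observations leave half of the labels unseen, so the expected error is at least $1/4$.

\subsection{Necessity of a curvature condition}\label{sec:nec}

Two standard constructions explain our assumptions. First, H\"older smoothness is not enough. Take a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/5,\infty)$, and put
$$b(u)=\tfrac12+a\sum_{v\in\{0,1\}^{d-1}}\sigma_v\,\chi(\|u-v\|^2),\qquad\sigma_v=\pm1.$$
The terms have disjoint supports, and their directional derivatives of each order are bounded independently of $d$. For a small $a=a(\alpha)$, these boundaries lie in the unit H\"older ball of \cite{KOK}. They shatter the $2^{d-1}$ points $(v,1/2)$ of the cube with a margin that does not depend on $d$.

Second, a curvature bound on $\cX$ alone is not enough. Take $e^{cd}$ unit vectors $v_i$ with pairwise inner products at most $1/2$, and put $b(u)=c\sum_i\sigma_i(\ip{v_i}{u}-0.9)_+^3$. At most one term is nonzero at any point of the unit ball, so the Hessian has rank at most one there. Yet the $v_i$ are shattered with a constant margin. We therefore bound the curvature on all of $\R^d$.

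\subsection{Learning a DNN with a random first layer}

A ReLU network has \emph{size} at most $S$ if its depth, its width, its number of nonzero parameters and their absolute values are all at most $S$. Let $W$ be a standard Gaussian $S_n\times d$ matrix with rows $W_i$, independent of the data. Define $\Pi_W:\cX\to[0,1]^{S_n}$ by clipping each number $1/2+\ip{W_i}{x}/(2S_n)$ to $[0,1]$. This is a ReLU layer, and we do not train it.

Let $\cF_n$ consist of the functions $f\circ\Pi_W$, where $f:[0,1]^{S_n}\to[-1,1]$ is a ReLU network of size at most $S_n$. With the hinge loss $\phi(z)=(1-z)_+$, our estimator is
\begin{equation}\label{eq:est}
\hat f_n\in\operatorname*{argmin}_{f\in\cF_n}\frac1n\sum_{i=1}^n\phi(y_if(x_i)).
\end{equation}
This is the estimator of \cite{KOK} applied to the inputs $\Pi_W(x_i)$. Expected risks are taken over the data and $W$. The values of $S_n$ are given in the proofs.

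\section{Dimension-free convergence rates of DNN classifiers}

\subsection{Case 1: Bounded sums of curvatures}

Let $\Lambda:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Concavity is no restriction, because partial sums of singular values are concave in the number of terms. Define
$$\cG_d^\Lambda=\Big\{g\in\cG_d:\sum_{j=1}^ms_j(\nabla^2g(x))\le\Lambda(m)\text{ for all }x\in\R^d,\ m\in[d]\Big\}$$
and
$$\Psi(N)=\int_1^N\frac{dm}{m\,\Lambda(m\wedge d)},\qquad\sN_d(\xi)=\Psi^{-1}(1/\xi).$$

\begin{theorem}\label{th:upper}
Assume \textup{(N)} and $g\in\cG_d^\Lambda$. For every $\xi\in(0,1/2]$, the classifier \eqref{eq:est} with a suitable $S_n=S_n(\Lambda,d,\xi)$ satisfies
$$\E\,\cE(\hat f_n,C^*)\le4P_X(|g|\le\xi)+C_*\left(\frac{\sN_d(c\xi)\log^3n}{n}\right)^{\frac{q+1}{q+2}}.$$
\end{theorem}

The next theorem shows that $\sN_d$ is the correct quantity for every $\Lambda$.

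\begin{theorem}\label{th:law}
For every $\Lambda$, $d$ and $\xi\in(0,1/2]$,
$$\tfrac12\min\{\sN_d(C\xi),\,e^{cd}\}\le n^*(\cG_d^\Lambda,\xi)\le\sN_d(c\xi).$$
\end{theorem}

\begin{corollary}\label{cor}
Fix $\Lambda$, and let $I_\Lambda=\int_1^\infty dm/(m\Lambda(m))$.
\begin{itemize}
\item[\textup{(a)}] If $I_\Lambda=\infty$, then $\sN_d(\xi)$ and $n^*(\cG_d^\Lambda,\xi)$ are bounded in $d$ for every $\xi$.
\item[\textup{(b)}] If $I_\Lambda<\infty$, then $n^*(\cG_d^\Lambda,\xi)$ grows faster than every power of $d$ for every $\xi\le c/I_\Lambda$.
\end{itemize}
\end{corollary}

Thus, at small margins, no choice of $\Lambda$ gives a sample complexity that is unbounded but polynomial in $d$. Table \ref{tab} lists examples. A unit bound on the Frobenius norm of the Hessian implies the bound $\Lambda(m)=\sqrt m$. This already reduces the sample size from exponential in $d$ to $\exp(O(\sqrt d/\xi))$.

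\begin{table}[ht]\centering
\caption{Sample complexity for small $\xi$ and $d\ge d_0(\Lambda,\xi)$. Implied constants depend only on $\Lambda$.}\label{tab}
\medskip
\begin{tabular}{lll}\hline
$\Lambda(m)$, $m\ge1$ & $\log n^*(\cG_d^\Lambda,\xi)$ & Dimension-free\\\hline
$1$ & $\Theta(1/\xi)$ & yes\\
$1+\log m$ & $\exp(\Theta(1/\xi))$ & yes\\
$\asymp(1+\log m)^a$, $a>1$ & $\Theta((\log d)^a/\xi)$ & no\\
$m^a$, $0<a<1$ & $\Theta(d^a/\xi)$ & no\\\hline
\end{tabular}
\end{table}

The integral arises as follows. Gaussian noise of standard deviation $\delta$ in the span of $m$ points changes the mean of $g$ by $O(\delta^2\Lambda(m))$. Such noise can move the points of a group a fraction $\delta$ of the way toward one another, at the price of splitting the group in half. We repeat this at the dyadic sizes $m=2^l$. The minimum of $\sum_l\delta_l^2\Lambda(2^l\wedge d)$ subject to $\sum_l\delta_l=1$ is of order $1/\Psi(N)$.

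\subsection{Case 2: Decaying curvatures}

In high dimension, even the smallest class in Case 1 needs $e^{c/\xi}$ observations. Faster rates require the individual curvatures to decay. For $1\ge\kappa_1\ge\kappa_2\ge\cdots\ge0$, let
$$\cG_d[\kappa]=\{g\in\cG_d:s_j(\nabla^2g(x))\le\kappa_j\text{ for all }x\in\R^d,\ j\in[d]\}.$$
Define the effective number of curvatures by
$$k(\xi)=\min\Big\{k\in\mathbb N:\sum_{k<j\le d}\kappa_j\le\frac{\xi k^2}{k+\log(1/\xi)}\Big\},$$
where $\mathbb N=\{1,2,\dots\}$. It is bounded in $d$ when $\kappa$ is summable.

\begin{theorem}\label{th:deep}
Assume \textup{(N)} and $g\in\cG_d[\kappa]$. Let $\xi\in(0,1/2]$ and $k=k(\xi)$. The classifier \eqref{eq:est} with a suitable $S_n=S_n(k,\xi)$ satisfies
$$\E\,\cE(\hat f_n,C^*)\le4P_X(|g|\le\xi)+C_*\left(\frac{(k/\xi)^{Ck}\log^3n}{n}\right)^{\frac{q+1}{q+2}}.$$
Moreover,
$$\tfrac12\max_{1\le m<d}(c\kappa_m/\xi)^{m/2}\le n^*(\cG_d[\kappa],\xi)\le(k/\xi)^{Ck}.$$
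\end{theorem}

Consider small $\xi$ and large $d$. For $\kappa_j=2^{1-j}$, both bounds give $\log n^*\asymp\log^2(1/\xi)$. For $\kappa_j=j^{-a}$ with $a>1$, they give $\log n^*\asymp\xi^{-1/a}$ up to a factor $\log(1/\xi)$. If $\kappa_j=0$ for $j>k_0$ and (M) holds, balancing the two terms gives the rate
$$\left(\frac{\log^3n}{n}\right)^{\frac{q+1}{q+2+Ck_0(q+1)/\gamma}}.$$
This is \eqref{eq:kok} with $Ck_0$ in place of $(d-1)/\alpha$, and now the constant is also independent of $d$.

\subsection{Remarks regarding fixed features}

Depth is not essential in Case 1. The proof of Theorem \ref{th:upper} uses a linear combination of random features. Case 2 is different. For $m<d$ and $I\subset[m]$, the boundary
$$b(u)=(\pi m)^{-2}\cos\Big(\pi\sqrt m\sum_{i\in I}u_i\Big)$$
has at most one nonzero curvature. On $\{0,m^{-1/2}\}^m$, these boundaries realize all parities with margin $\xi\asymp m^{-2}$. A real matrix with the sign pattern of the $2^m\times2^m$ Hadamard matrix has rank at least $2^{m/2}$ \cite{For}. Hence a linear space of functions that realizes all these labelings has dimension at least $\exp(c\xi^{-1/2})$. The networks behind Theorem \ref{th:deep}, with the majority vote of Lemma \ref{lem:gen} taken over $O(m)$ copies, realize them with size $\xi^{-C}$.

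\section{Concluding Remarks}

For bounds on sums of curvatures, a margin removes the curse of dimensionality exactly when $\int_1^\infty dm/(m\Lambda(m))$ diverges. Neither a fixed low-dimensional subspace nor a regular input distribution has to be assumed.

The results have three limitations. The curvature bound must hold beyond the input domain, and Section \ref{sec:nec} shows that a bound on the domain alone cannot suffice. Theorem \ref{th:deep} does not identify the best constant in the exponent, and leaves a logarithmic gap for polynomial decay. Finally, as in \cite{KOK}, we analyze a global minimizer of the empirical risk and make no claim that gradient descent finds it.

\appendix
\section{Appendix}

\subsection{Generic convergence rate for the hinge loss}

Call $g$ \emph{$(S,\xi)$-representable} if there are a standard Gaussian $S\times d$ matrix $W$ and a random ReLU network $f:\R^S\to[-1,1]$ of size at most $S$ such that
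$$\Pr\{f(Wx)=\sign g(x)\}\ge3/4\quad\text{for every }x\in\cX\text{ with }|g(x)|>\xi.$$
The network may depend on $g$ and $W$, but not on $x$.

\begin{lemma}\label{lem:gen}
Assume \textup{(N)}, and let $g$ be $(S,\xi)$-representable. With $S_n=\lceil CS\log n\rceil$,
$$\E\,\cE(\hat f_n,C^*)\le4P_X(|g|\le\xi)+C_*\big(n^{-1}S^3\log^3n\big)^{\frac{q+1}{q+2}}.$$
\end{lemma}

\begin{proof}
For $|f|\le1$, the excess hinge risk is $\cE_\phi(f)=\int|f-C^*||2\eta-1|\,dP_X\ge\cE(f,C^*)$. Under (N), the second moment of the excess hinge loss is at most $C_*\cE_\phi(f)^{q/(q+1)}$ \cite[Lemma 6.1]{SS}. The oracle inequality \cite[Theorem 1]{ZSZ} therefore gives, conditionally on $W$,
$$\E\,\cE_\phi(\hat f_n)\le2\inf_{f\in\cF_n}\cE_\phi(f)+C_*(H_n/n)^{\frac{q+1}{q+2}}.$$
Here $H_n\ge1$ is any bound on the logarithm of the $1/n$-covering number of $\cF_n$ in the supremum norm. By \cite[Proposition 1]{KOK}, we may take $H_n=CS_n^2\log(nS_n)\le CS^3\log^3n$.

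Take $R=\lceil18\log n\rceil$ independent copies of the representing network, on disjoint blocks of rows of $W$. Two extra layers undo the affine map in $\Pi_W$. Fix $x$ with $|g(x)|>\xi$. Clipping affects a given copy with probability at most $S/S_n^2\le1/12$, so each copy is correct with probability at least $2/3$. Sum the outputs and clip the sum to $[-1,1]$. The result belongs to $\cF_n$, and it equals $\sign g(x)$ when a strict majority is correct. By Hoeffding's inequality, this fails with probability at most $e^{-R/18}\le1/n$. Hence $\E\inf_{\cF_n}\cE_\phi\le2P_X(|g|\le\xi)+2/n$.
\end{proof}

\subsection{Complexity of the class $\cG_d^\Lambda$}

In this subsection and the next two, we write $\Lambda$ for $\Lambda(\cdot\wedge d)$. We use that $\Lambda(m)/m$ is nonincreasing, and that $1\le\Lambda(m)\le m$ for $m\ge1$.

Let $g\in\cG_d^\Lambda$, and let $Z$ be standard Gaussian on a subspace of dimension at most $m$. The Laplacian of $g$ along this subspace is at most $\Lambda(m)$ in absolute value. The heat equation and the Gaussian Poincar\'e inequality give
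\begin{equation}\label{eq:heat}
|\E g(y+\sqrt tZ)-g(y)|\le t\Lambda(m)/2,\qquad\mathrm{Var}\,g(y+\sqrt tZ)\le t.
\end{equation}

\begin{lemma}\label{lem:rad}
Let $N=2^J\ge2$ and $x_1,\dots,x_N\in\cX$. For independent uniform signs $\sigma_i$,
$$\E_\sigma\sup_{g\in\cG_d^\Lambda}\frac1N\sum_{i=1}^N\sigma_ig(x_i)\le\frac C{\Psi(N)}.$$
\end{lemma}

\begin{proof}
Since $|g|\le2$ on $\cX$, we may assume $\Psi(N)\ge4$.

\emph{One split.} Let $I\subset[N]$ have even size $s$, and let $\bar x$ be the mean of its points. Draw a uniform perfect matching of $I$ and a standard Gaussian vector $Z$ on the span of its points. For each matched pair, draw $\zeta_{ij}=-\zeta_{ji}\sim N(0,1)$. All draws are independent. If $j$ is the partner of $i$, set
$$v_i=\frac{x_i-x_j}2,\qquad\varepsilon_i=\sign\big(\ip{v_i}Z+\sqrt{1-\|v_i\|^2}\,\zeta_{ij}\big),\qquad V_i=\bar x+a\,\varepsilon_iZ,$$
where $a=\sqrt{2\pi}(s-1)/s$. Partners receive opposite signs. Thus the signs split $I$ into equal halves, and $V_i$ is constant on each half. Given the matching, $\varepsilon_iZ$ has mean $\sqrt{2/\pi}\,v_i$. Also, $\E v_i=s(x_i-\bar x)/(2s-2)$. Hence $\E V_i=x_i$.

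Write $V_i-x_i=U+aZ'$, where $Z'$ is the component of $\varepsilon_iZ$ orthogonal to $v_i$. Given the matching, $Z'$ is standard Gaussian on a subspace of dimension at most $s$ and is independent of $U$. Moreover, $\E U=0$ and $\E\|U\|^2\le a^2\le2\pi$. Apply \eqref{eq:heat} to $Z'$, and Taylor's formula with $\|\nabla g\|,\|\nabla^2g\|\le1$ to $U$. For every $y$ and $0<\delta\le1/\Lambda(s)$, the increment $\Delta=g(y+\delta(V_i-x_i))-g(y)$ then satisfies
\begin{equation}\label{eq:step}
|\E\Delta|\le2\pi\delta^2\Lambda(s),\qquad(\E\Delta^2)^{1/2}\le C\delta.
\end{equation}

\emph{All scales.} Put $J_0=\lfloor\Psi(N)/2\rfloor$, so that $\Psi(2^{J_0})\le\Psi(N)/2$. Since $\Lambda(m)\ge m\Lambda(2^l)/2^l$ for $m\le2^l$, we have $\Psi(2^l)-\Psi(2^{l-1})\le1/\Lambda(2^l)$. Therefore
$$T=\sum_{l=J_0+1}^J\frac1{\Lambda(2^l)}\ge\frac{\Psi(N)}2.$$
Let $\delta_l=1/(T\Lambda(2^l))$, so that $\sum_l\delta_l=1$. Split $[N]$ recursively, with fresh randomness, until all groups have size $2^{J_0}$. Let $V_{i,l}$ be the vector that $i$ receives when its group of size $2^l$ is split. Put
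$$Y_i=\sum_l\delta_lV_{i,l}=x_i+\sum_l\delta_l(V_{i,l}-x_i).$$
Then $Y_i$ is constant on each final group. Applying \eqref{eq:step} at each split, conditionally on the earlier splits, gives
$$|\E g(Y_i)-g(x_i)|\le2\pi/T,\qquad\E g(Y_i)^2\le C.$$

Let $\bar\sigma_i$ be the mean of $\sigma$ over the final group of $i$. For fixed $\sigma$ and $g$,
$$\frac1N\sum_i\sigma_ig(x_i)\le\frac{2\pi}T+\E\frac1N\sum_i\bar\sigma_ig(Y_i)\le\frac{2\pi}T+C\Big(\E\frac1N\sum_i\bar\sigma_i^2\Big)^{1/2}.$$
The groups depend on neither $g$ nor $\sigma$. Taking the supremum over $g$ and then averaging over $\sigma$ gives the bound $2\pi/T+C2^{-J_0/2}\le C/\Psi(N)$.
\end{proof}

\begin{lemma}\label{lem:proj}
For $\xi\in(0,1/2]$, there is an integer $D\ge1$ with $\Psi(D)\le C/\xi$ such that the following holds. Every $g\in\cG_d^\Lambda$ admits an orthogonal projection $P$ of rank at most $D$ with $\sup_{x\in\cX}|g(x)-g(Px)|\le\xi$.
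\end{lemma}

\begin{proof}
Let $N$ be the least power of two for which the bound in Lemma \ref{lem:rad} is below $\xi/4$. Let $D=\lceil16N/\xi^2\rceil$. Then $\Psi(D)\le\Psi(N/2)+\log(2D/N)\le C/\xi$.

Suppose that the claim fails for $g$. We can then choose $x_1,\dots,x_D\in\cX$ successively so that $|g(x_i)-g(x_i')|>\xi$, where $x_i'$ is the projection of $x_i$ onto the span of the earlier points. The Gram--Schmidt vectors $e_i$ satisfy $x_i'=x_i-\ip{x_i}{e_i}e_i$. By Bessel's inequality and averaging over subsets, there is $I\subset[D]$ of size $N$ with
$$\frac1N\sum_{i\in I}r_i^2\le\frac ND,\qquad\text{where }r_i^2=\sum_{j\in I\setminus\{i\}}\ip{x_i}{e_j}^2.$$
Given signs $\sigma_i$, let $P_\sigma$ project onto the orthogonal complement of those $e_i$, $i\in I$, for which $\sigma_ig(x_i')>\sigma_ig(x_i)$. Then $g\circ P_\sigma\in\cG_d^\Lambda$. The point $P_\sigma x_i$ is within $r_i$ of whichever of $x_i,x_i'$ has the larger value of $\sigma_ig$. Hence
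$$\sigma_ig(P_\sigma x_i)\ge\sigma_i\frac{g(x_i)+g(x_i')}2+\frac\xi2-r_i.$$
The average over $i\in I$ and $\sigma$ is at least $\xi/2-\sqrt{N/D}\ge\xi/4$. This contradicts Lemma \ref{lem:rad}.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Take $D$ and $P$ from Lemma \ref{lem:proj}, and put $t=\xi/\Lambda(D)\le\xi$. Let $g_t(x)=\E g(P(x+\sqrt tZ))$ with $Z\sim N(0,I_d)$. By \eqref{eq:heat}, $|g_t-g|\le3\xi/2$ on $\cX$. Put $a_i=g(\sqrt tPW_i)$. Shifting the Gaussian measure and using \eqref{eq:heat}, we obtain for $x\in\cX$
$$\E\,a_ie^{\ip{W_i}x/\sqrt t}=e^{\|x\|^2/(2t)}g_t(x),$$
$$\E\,a_i^2e^{2\ip{W_i}x/\sqrt t}=e^{2\|x\|^2/t}\,\E g(P(2x+\sqrt tZ))^2\le Ce^{2/t}.$$
Let $R=\lceil Ce^{2/t}/\xi^2\rceil$, and suppose that $|g(x)|>3\xi$. By Chebyshev's inequality, with probability at least $0.9$,
$$\sign g(x)\cdot\frac1R\sum_{i=1}^Ra_ie^{\ip{W_i}x/\sqrt t}\ge\xi.$$
With probability at least $0.9$, we also have $|a_i|\le CR$ and $|\ip{W_i}x|\le C/\sqrt t$ for all $i\le R$. On this range, a piecewise linear function with $e^{C/t}$ knots and slopes at most $e^{C/t}$ approximates $z\mapsto e^{z/\sqrt t}$ closely enough to change the average by at most $\xi/2$. Make this replacement, multiply by $2/\xi$, and clip to $[-1,1]$. If the bound on some $a_i$ fails, use the zero network.

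This shows that $g$ is $(S,3\xi)$-representable with $S=\lceil e^{C/t}\rceil$. For every $a>0$,
\begin{equation}\label{eq:size}
\Psi(e^{a/t})\le\Psi(D)+\frac a{t\Lambda(D)}\le\frac{C+a}\xi.
\end{equation}
Thus $S^3\le\sN_d(c\xi)$. Replacing $\xi$ by $\xi/3$ and applying Lemma \ref{lem:gen} completes the proof.\qed

\subsection{Proofs of Theorem \ref{th:law} and Corollary \ref{cor}}

\begin{lemma}\label{lem:lower}
If $2\le N\le e^{cd}$, then $\cG_d^\Lambda$ shatters $N$ points of $\cX$ with margin $c/\Psi(N)$.
\end{lemma}

\begin{proof}
\emph{A smooth maximum.} We use the variational form in \cite{BT}, with a penalty adapted to $\Lambda$. Let
$$\psi(t)=t\Lambda(1/t)+\sqrt{t/N},\qquad\psi(0)=0,\qquad A=\Psi(N)+2.$$
The function $\psi$ is continuous, concave and nondecreasing. It satisfies $\int_0^1dt/\psi(t)\le A$, and $\psi(t)\le2t$ for $t\ge1$. Define $p(z)=0$ for $z\le0$ and $\int_0^{p(z)}dt/\psi(t)=z$ for $z>0$. Then $p\in C^1(\R)$, $p'=\psi(p)$ and $p(A)\ge1$. For a vector $z$ with at most $N+1$ coordinates, put
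$$M(z)=\min_{\mu\in\R}\Big\{\mu+\sum_i\int_0^{z_i-\mu}p(s)\,ds\Big\}.$$
At the minimizer, the numbers $p_i=p(z_i-\mu)$ sum to one, so $\mu\ge\max_iz_i-A$. Comparing with the choice $\mu=\max_iz_i$, we obtain
\begin{equation}\label{eq:max}
\max_iz_i-A\le M(z)\le\max_iz_i,\qquad p_i>0\ \Longrightarrow\ z_i>\max_jz_j-A.
\end{equation}
By the implicit function theorem, $M$ is $C^2$ and $\nabla M=(p_i)_i$. With $w_i=\psi(p_i)$,
$$0\preceq\nabla^2M=\mathrm{diag}(w)-ww^\top\Big/\sum_iw_i\preceq\mathrm{diag}(w).$$
By concavity, the $m$ largest $w_i$ sum to at most $m'\psi(1/m')\le3\Lambda(m)$, where $m'=m\wedge(N+1)$.

\emph{The boundaries.} Let $s=\lfloor c'd/\log N\rfloor$ with a small universal $c'$. The assumption on $N$ ensures that $s\ge16$. There are unit vectors $v_1,\dots,v_N\in\R^{d-1}$ such that the Gram matrix of any $s$ or fewer of them has its spectrum in $[1/2,3/2]$. Random sign vectors have this property, by \cite[Lemma 5.1]{BDDW} and a union bound. In particular, $\ip{v_i}{v_j}\le1/2$ for $i\ne j$. With $\rho^2=2/s\le1/8$, fewer than $s$ indices satisfy $\ip{v_i}u>\rho\|u\|$ for any given $u$.

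For $I\subset[N]$, let $M_I(u)=M(z(u))$, where $z(u)$ has the coordinates
$$z_0(u)=A+A\sqrt{1+64\rho^2\|u\|^2},\qquad z_i(u)=8A\ip{v_i}u\quad(i\in I).$$
By \eqref{eq:max}, $M_I(v_l)\ge7A$ for $l\in I$ and $M_I(v_l)\le4A$ for $l\notin I$.

Also by \eqref{eq:max}, an index $i\in I$ with $p_i>0$ satisfies $\ip{v_i}u>\rho\|u\|$, so there are fewer than $s$ such indices. The gradients $\nabla z_i$ with $p_i>0$, possibly including $\nabla z_0$, therefore form a matrix with squared norm at most $64A^2(3/2+\rho^2)\le128A^2$. Moreover, $0\preceq\nabla^2z_0\preceq64A\rho^2I_{d-1}$. The chain rule gives, for $m\le d$,
$$\sum_{j=1}^ms_j(\nabla^2M_I)\le384A^2\Lambda(m)+64A\rho^2m.$$
Since $\log N\le\Lambda(d)\Psi(N)$, we have $\rho^2m\le CAm\Lambda(d)/d\le CA\Lambda(m)$. The displayed sum is thus at most $CA^2\Lambda(m)$.

Finally, $\|\nabla M_I\|\le8A$ and $A\le M_I(0)\le2A$. Hence $b_I=cA^{-2}(M_I-5A)$ defines a member of $\cG_d^\Lambda$ through \eqref{eq:hor}. These functions shatter the points $(v_l,0)$ with margin $c/A$. Since $\Psi(N)\ge\Psi(2)\ge1/2$, we have $A\le5\Psi(N)$.
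\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
For the lower bound, apply Lemma \ref{lem:lower} and \eqref{eq:shatter} with $N=\lfloor\min\{\sN_d(C\xi),e^{cd}\}\rfloor$. The case $N=1$ is trivial. For the upper bound, take $S$ from the proof of Theorem \ref{th:upper}, and apply Lemma \ref{lem:gen} with $q=\infty$ and $C_0=1$. An error of $1/5$ is reached with $n\le S^C$, and \eqref{eq:size} gives $S^C\le\sN_d(c\xi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\Lambda$ is again the untruncated function. Part (a) follows from $\Psi(N)\ge\int_1^Ndm/(m\Lambda(m))$.

For (b), we have $\Psi(N)\le I_\Lambda+(\log N)/\Lambda(d)$. Hence $\log\sN_d(\xi)\ge\Lambda(d)/(2\xi)$ when $\xi\le1/(2I_\Lambda)$. In addition,
$$\frac{\log d}{2\Lambda(d)}\le\int_{\sqrt d}^d\frac{dm}{m\Lambda(m)}\to0.$$
The lower bound in Theorem \ref{th:law} is therefore superpolynomial in $d$.
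\end{proof}

\subsection{A mean value property}

In the rest of the Appendix, $g\in\cG_d[\kappa]$ and
$$k=k(\xi),\quad u=k/\xi\ge2,\quad\tau=\frac{\xi k^2}{k+\log(1/\xi)},\quad j=6k,\quad m=2j+1.$$
We use only that $g\in\cG_d$ and that, everywhere,
\begin{equation}\label{eq:tail}
\|\nabla^2g\|\le1,\qquad\sum_{i>k}s_i(\nabla^2g)\le\tau.
\end{equation}
These bounds imply $\|\nabla^2g\|_*\le2k$. We may assume that $g\in C^\infty$. Indeed, by Whitney's approximation theorem, a smooth function approximates $g$ and its first two derivatives uniformly. Multiplying it by a number slightly below one restores all the bounds, with an arbitrarily small change on $\cX$.

Let $\RP$ be the unit sphere of $\R^m$ with antipodal points identified. It has dimension $2j$, and $H_j(\RP)\ne0$, where homology is taken modulo two. For continuous $f:\RP\to\R$, define the classical minimax value
$$\med f=\inf\{t:\ H_j(\{f\le t\})\to H_j(\RP)\text{ is nonzero}\}.$$
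For a quadratic form, this is the median eigenvalue. We use three standard facts.
\begin{itemize}
\item[(T1)] The functional $\med$ is monotone, fixes constant functions, and commutes with adding constants. Hence $|\med f-\med f'|\le\|f-f'\|_\infty$.
\item[(T2)] If $f$ is a smooth Morse function, then $\med f$ is its value at a critical point of index $j$. Indeed, across any level without such a point, the map between the groups $H_j$ of the sublevel sets is onto \cite[Section 3]{Mil}.
\item[(T3)] If $f$ is linear on each simplex of a triangulation, then $\{f\le t\}$ deformation retracts onto the subcomplex spanned by the vertices with $f\le t$ \cite{EH}. Hence $\med f$ is a vertex value, and Gaussian elimination modulo two finds it in polynomial time.
\end{itemize}

\begin{lemma}\label{lem:mean}
Let $y\in\R^d$, $\rho>0$ and $L\ge4$. Let $Z$ be a standard Gaussian $d\times m$ matrix, and put $f(\theta)=\{g(y+\rho Z\theta)+g(y-\rho Z\theta)\}/2$. Then
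$$\Pr\big\{|\med f-g(y)|>(6L\tau+2\xi)\rho^2\big\}\le u^{Ck}e^{-Lk^2/16}.$$
\end{lemma}

\begin{proof}
Put $F(v)=\{g(y+v)+g(y-v)\}/2$. For $r>0$ and $\theta\in\RP$, let $B=B(r,\theta)$ be the restriction of the quadratic form $Z^\top\nabla^2F(rZ\theta)Z$ to $\theta^\perp$. Let $b_1\le\dots\le b_{2j}$ be its eigenvalues, and let $\beta=\beta(r,\theta)=\max\{|b_j|,|b_{j+1}|\}$.

\emph{Step 1: the middle eigenvalues at a fixed point.} Fix $(r,\theta)$ and condition on $Z\theta$. The images $z_1,\dots,z_{2j}$ under $Z$ of an orthonormal basis of $\theta^\perp$ remain independent standard Gaussian vectors. Separate the $2k$ largest singular values of each of the two Hessians of $g$. By \eqref{eq:tail}, this gives a symmetric decomposition
$$\nabla^2F(rZ\theta)=H_1+H_2,\qquad\mathrm{rank}\,H_1\le4k,\quad\|H_2\|\le\tau/k,\quad\|H_2\|_*\le\tau.$$
The variables $X_i=z_i^\top|H_2|z_i$ are independent. Since $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$, we have $\E e^{kX_i/(4\tau)}\le e^{k/2}$. Thus $\Pr(X_i>L\tau)\le e^{-Lk/8}$.

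Except with probability $2^{2j}e^{-Lk^2/8}$, fewer than $k$ indices have $X_i>L\tau$. Delete them. The remaining matrix $(z_i^\top|H_2|z_l)_{i,l}$ has trace at most $12kL\tau$, so fewer than $k$ of its eigenvalues exceed $12L\tau$. Accounting also for $H_1$, we find a subspace of codimension less than $6k=j$ on which $|v^\top Bv|\le12L\tau\|v\|^2$. The Courant--Fischer theorem gives
$$\Pr(\beta>12L\tau)\le2^{2j}e^{-Lk^2/8}.$$
Next, $\|B\|\le\sum_iz_i^\top|\nabla^2F(rZ\theta)|z_i$. This is a combination of $\chi^2_{2j}$ variables with total weight at most $2k$, so its $L^{2m}$ norm is at most $Ck^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\big[(2\|B\|+2)^m\mathbf 1(\beta>12L\tau)\big]\le u^{Ck}e^{-Lk^2/16}.
\end{equation}

\emph{Step 2: differentiation in the radius.} Independently of $Z$, draw a symmetric $m\times m$ matrix $A$ with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Condition it on $\|A\|\le2m$. This event has probability at least $1/2$, by Markov's inequality for the squared Frobenius norm. Let $\epsilon=\xi/(2m)$, and put
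$$f_r(\theta)=F(rZ\theta)+\tfrac12\epsilon r^2\theta^\top A\theta,\qquad\mu(r)=\med f_r.$$
By (T1), $\mu$ is Lipschitz on $[0,\rho]$, $\mu(0)=g(y)$, and $|\mu(\rho)-\med f|\le\xi\rho^2/2$.

For $r>0$, varying $A$ moves $\nabla f_r(\theta)$ through the whole tangent space. By Sard's theorem and Fubini's theorem, almost surely $f_r$ is Morse for almost every $r$. With $\lambda=r^{-1}\partial_rf_r(\theta)$, the Hessian of $f_r$ on the sphere is
$$\nabla^2f_r(\theta)=r^2\big(B+\epsilon A|_{\theta^\perp}-\lambda I_{2j}\big).$$
Wherever this is nondegenerate of index $j$, the number $\lambda$ lies between the two middle eigenvalues of $B+\epsilon A|_{\theta^\perp}$. At such a point,
\begin{equation}\label{eq:index}
|\lambda|\le\beta+\xi,\qquad|\det\nabla^2f_r|\le r^{4j}(2\|B\|+2)^{2j}.
\end{equation}

Suppose that $f_r$ is Morse and $\mu'(r)$ exists. The finitely many critical points continue smoothly to nearby radii and keep their indices. By (T2), $\mu$ agrees with one branch of critical values of index $j$ along a sequence tending to $r$. Hence $\mu'(r)=r\lambda$ at some critical point of index $j$. Let $\Sigma_r$ be the sum of $(\beta-12L\tau)_+$ over all critical points of index $j$. Then
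\begin{equation}\label{eq:deriv}
|\mu'(r)|\le r(12L\tau+\xi+\Sigma_r).
\end{equation}

\emph{Step 3: exceptional critical points.} We use the Kac--Rice argument. Let $v_\delta$ be the volume of a ball of radius $\delta$ in $\R^{2j}$. Let $\mathcal O_r\subset\RP$ be the set where $\nabla^2f_r$ is nondegenerate of index $j$. If $f_r$ is Morse, a change of variables near each critical point gives
$$\Sigma_r=\lim_{\delta\to0}\frac1{v_\delta}\int_{\mathcal O_r}\mathbf 1(\|\nabla f_r\|\le\delta)\,|\det\nabla^2f_r|\,(\beta-12L\tau)_+\,d\theta.$$
Before the conditioning on $\|A\|$, the projection of $A\theta$ onto $\theta^\perp$ is standard Gaussian. Thus, given $Z$, the density of $\nabla f_r(\theta)$ is at most $(\epsilon r^2)^{-2j}$. Bound the determinant by \eqref{eq:index}, whose right side does not involve $A$, and extend the integral to $\RP$. The volume of $\RP$ is at most $C$. Fatou's lemma and \eqref{eq:bad} give
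$$\E\Sigma_r\le C\epsilon^{-2j}u^{Ck}e^{-Lk^2/16}\le u^{Ck}e^{-Lk^2/16}.$$
By Markov's inequality, $\int_0^\rho r\Sigma_r\,dr\le\xi\rho^2$ except with probability $u^{Ck}e^{-Lk^2/16}$. Integrating \eqref{eq:deriv} completes the proof.
\end{proof}

We also need a modulus of continuity that does not involve $d$.

\begin{lemma}\label{lem:mod}
Let $Z$ be a standard Gaussian $d\times p$ matrix, and let $h(w)=g(x+Zw)$ on the unit ball of $\R^p$. Let $\omega$ be the modulus of continuity of $h$. Then $\E|h(w)-h(0)|\le Ck\|w\|$, and $\E\omega(\delta)\le Ckp\sqrt\delta$ for $\delta\le1$.
\end{lemma}

\begin{proof}
For a unit vector $e$, put $z=Ze$ and $a=\ip we$. Then $\partial_eh(w)=\ip z{\nabla g(y+az)}$, where $y=x+Z(w-ae)$ is independent of $z$. For $s=\pm1/(4k)$, the map $z\mapsto z-s\nabla g(y+az)$ is a diffeomorphism of $\R^d$. Substituting it into the Gaussian integral gives
$$1=\E\Big[\det(I_d-sa\nabla^2g)\exp\big(s\,\partial_eh(w)-s^2\|\nabla g\|^2/2\big)\Big].$$
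The determinant is at least $\exp(-2|s|\|\nabla^2g\|_*)\ge e^{-1}$. Hence $\E\exp(\pm\partial_eh(w)/(4k))\le e^2$. Integrating along segments shows that $h(w)-h(w')$ has exponential Orlicz norm at most $Ck\|w-w'\|$. This gives the first claim. The chaining bound \cite[Theorem 2.2.4]{VW}, with packing numbers at most $(3/\delta)^p$, gives $\E\omega(\delta)\le Ckp\,\delta\log(3/\delta)$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:deep}}

Fix $x\in\cX$, let $p=\lceil u^2\rceil$, and take $h$ and $\omega$ from Lemma \ref{lem:mod}. For $w^0=(1/p,\dots,1/p)$, we have $\E|h(w^0)-g(x)|\le C\xi$. We first recover $h(w^0)$ from the values of $h$ at sparse points of the simplex. We then show that a network can store these values.

\emph{Step 1: parameters.} By Lemma \ref{lem:mod}, we can choose $\rho$ and then $\delta$, each a universal negative power of $u$, so that
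$$\rho\le\frac1{4k},\qquad p\,\E\omega(4\rho)\le\xi,\qquad\delta\le\frac{\rho^2}8,\qquad\E\omega(2\delta)\le\xi\rho^2.$$
Let $Q$ be the least multiple of $p$ above $2(m+2)/\delta$. Triangulate $\RP$ with at most $u^{Ck}$ simplices of diameter at most $\delta$. For example, cut the boundary of $[-1,1]^m$ into small cubes, subdivide barycentrically, and project radially.

\emph{Step 2: a small directed graph.} The following rounding scheme is in the spirit of \cite{BF}. A \emph{state} is a probability vector $w\in Q^{-1}\mathbb Z^p$. Its coordinate $i$ is \emph{free} if $0<w_i<1/k$. A state with fewer than $m+2$ free coordinates is \emph{terminal}. It has at most $m+k+1$ nonzero coordinates. For any other state, let $I$ be its first $m+2$ free coordinates, and define its successors as follows.
\begin{itemize}
\item \emph{Merge.} If some $i\in I$ has $w_i<2\rho$, take the first such $i$ and move its mass to the first other coordinate in $I$. This gives the only successor.
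\item \emph{Sphere step.} Otherwise, fix a $p\times m$ matrix $U$ whose columns are orthonormal, supported on $I$, and orthogonal to both $w$ and $(1,\dots,1)$. For each vertex $\theta$ of the triangulation, round $\rho U\theta$, with error at most $\delta$, to a vector $v_\theta\in Q^{-1}\mathbb Z^p$ supported on $I$ with zero sum. The successors are the vectors $w\pm v_\theta$.
\end{itemize}
Keep only the states reachable from $w^0$. Their coordinates lie in $[0,2/k]$, so $\|w\|^2\le2/k$. A merge increases $\|w\|^2$ and makes one coordinate zero permanently. A sphere step increases $\|w\|^2$ by at least $\rho^2-2\delta\ge\rho^2/2$. Thus the graph is acyclic, and every path contains at most $p$ merges and at most $4/(k\rho^2)$ sphere steps.

Each reachable state has an index $i\ge0$ such that $w_l=1/p$ for $l>i$ and at most $m+2$ of the first $i$ coordinates are free. This holds at $w^0$ with $i=0$, and it is preserved on replacing $i$ by $\max(\{i\}\cup I)$. At most $m+k+2$ of the first $i$ coordinates are then nonzero. The number of states is therefore at most
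$$(p+1)\{p(Q+1)\}^{m+k+2}\le u^{Ck}.$$
The graph depends only on $k$ and $\xi$.

\emph{Step 3: evaluation.} Define $\hat h$ backward through the graph, rounding every value to $\xi\rho^2\mathbb Z$. At a terminal state, use $h(w)$ clipped to $[-u^C,u^C]$. At a merge, copy the value of the successor. At a sphere step, take $\med$ of the piecewise linear function with vertex values $\{\hat h(w+v_\theta)+\hat h(w-v_\theta)\}/2$.

Since $U^\top w=0$, the matrix $ZU$ is standard Gaussian and independent of $Zw$. Lemma \ref{lem:mean} therefore applies at each sphere step, with $y=x+Zw$. Take $L=4+C(\log u)/k$, and note that $L\tau\le C\xi k$. By a union bound over the states and Markov's inequality, the following hold together with probability at least $0.95$: the deviation in Lemma \ref{lem:mean} is at most $(6L\tau+2\xi)\rho^2$ at every sphere step, no terminal value is clipped, and
$$p\,\omega(4\rho)\le100\xi,\qquad\omega(2\delta)\le100\xi\rho^2,\qquad|h(w^0)-g(x)|\le C\xi.$$

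On this event, compare the error $|\hat h-h|$ at a state with its largest value among the successors. A merge adds at most $\omega(4\rho)$. By (T1), a sphere step adds at most $\omega(2\delta)+(6L\tau+3\xi)\rho^2$. Summing along paths gives
\begin{equation}\label{eq:final}
|\hat h(w^0)-g(x)|\le C\xi+\frac4k(6L\tau+103\xi)\le C\xi.
\end{equation}

\emph{Step 4: the network.} Let $Z_l$ be the columns of $Z$. For a probability vector $w$, we have $h(w)=g(\sum_lw_l(x+Z_l))$. Thus Step 3 uses only $p$ independent vectors with law $N(x,I_d)$. We select such vectors from the rows of $W$ by rejection sampling.

Let $M=200p$ and $K=200pM$. Let $E_i$ be independent standard exponential variables, and accept $W_i$ if
$$t_i=\ip{W_i}x+E_i-\log M>0.$$
Given $W_i$, this has probability $1\wedge(e^{\ip{W_i}x}/M)$. In an infinite sequence of trials, the accepted vectors are independent. Their total variation distance from $N(x,I_d)$ is at most
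$$\E(e^{\ip{W_i}x}-M)_+\le\E e^{2\ip{W_i}x}/(4M)\le2/M.$$
The first $p$ of them can thus be coupled to equal the vectors $x+Z_l$ with probability at least $0.99$. Each trial succeeds with probability at least $1/(2M)$, so these $p$ acceptances occur among the first $K$ trials with probability at least $0.99$. Finally, $t_i$ has density at most one. Hence the units $(100Kt_i)_+-(100Kt_i-1)_+$ output all $K$ acceptance bits exactly with probability at least $0.99$.

For each terminal state $w$ and each assignment of indices $i_l\in[K]$ to its support, store the clipped and rounded value of $g(\sum_lw_lW_{i_l})$. This table has at most $u^{Ck}$ entries of $C\log u$ bits each, and it does not depend on $x$. Given the acceptance bits, we locate the first $p$ accepted rows, read the terminal values from the table, and carry out Step 3.

By (T3), this takes time polynomial in the sizes of the table, the graph and the triangulation. Hence a Boolean circuit of size $u^{Ck}$ computes $\sign\hat h(w^0)$. A ReLU network of size $u^{Ck}$ simulates the circuit, using $(a+b-1)_+$ for conjunction and $1-a$ for negation. We clip its output to $[-1,1]$. We use the zero network if some $E_i$, $i\le K$, exceeds $100K$, which has probability at most $0.01$.

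By \eqref{eq:final}, $g$ is $(S,C\xi)$-representable with $S\le u^{Ck}$. The definition of $k(\cdot)$ gives $k(\xi/C)\le\lceil2C\rceil k(\xi)$ for $C\ge1$. Applying the construction at $\xi/C$ therefore shows that $g$ is $(S,\xi)$-representable with $S\le(k/\xi)^{Ck}$. Lemma \ref{lem:gen} gives the risk bound and the upper bound on $n^*$.

\emph{Step 5: the lower bound.} Now let $m<d$ be arbitrary with $\kappa_m>0$, and put $r^2=C\xi/\kappa_m$. The claim is trivial if $r\ge1/2$. Otherwise, the unit ball of $\R^m$ contains at least $(2r)^{-m}$ points $v_i$ at mutual distances above $2r$. Consider
$$b(v)=3\xi\sum_i\sigma_i(1-\|v-v_i\|^2/r^2)_+^3,\qquad\sigma_i=\pm1,$$
as a function of the first $m$ coordinates. For $C$ large, its Hessian has rank at most $m$ and norm at most $\kappa_m$, and its gradient has norm at most one. Through \eqref{eq:hor}, these functions belong to $\cG_d[\kappa]$ and shatter the points $(v_i,0)$ with margin $\xi$. The bound follows from \eqref{eq:shatter}.\qed

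\end{document}
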